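\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cO}{\mathcal{O}}

\title{The Price of First-Match Parsing in Universal\\
Variable-to-Fixed Length Lossy Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A first-match encoder ends a phrase as soon as the source stream is within
distortion $D$ of a dictionary codeword. We ask whether any dictionary makes
this encoder universal. On finite alphabets, at every nontrivial distortion
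level, none attains the rate-distortion function of all memoryless sources.
For Hamming and similar distortion measures we construct dictionaries that
attain the rate of the additive-noise test channel for all memoryless
sources. For full-support sources of positive rate, this is optimal among
dictionaries in which no stream matches exponentially many codewords. For
squared error and a centered memoryless source with finite eighth moment and
unknown gain, we determine all achievable rate functions. For a Gaussian
source of unknown variance, the minimax rate loss is exactly
$\frac12\log_2\frac{1+\sqrt5}{2}\approx0.347$ bits per sample.
\end{abstract}

\section{Introduction}
A variable-to-fixed (VF) length code cuts a source stream
$X^\infty=X_1X_2\cdots$ into phrases and describes each by an index into a
dictionary of at most $M$ codewords. In Tunstall's lossless code
\cite{tunstall}, every stream begins with exactly one codeword, so the
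dictionary alone does the parsing. Such dictionaries can be universal, and
Iri and Kosut \cite{irikosut} found their optimal $\epsilon$-coding rate to
third order.

Iri \cite{iri} proposed a lossy version, in which a phrase ends once it is
within distortion $D$ of a codeword. We call this \emph{first-match parsing}.
Distortion balls overlap, so the rule gives the dictionary a second task
besides covering. The short codewords meant for a high-rate source must
\emph{miss} every source of lower rate, or they will end its phrases too
early. This paper asks whether the two tasks are compatible, and what it
costs to perform both.

To our knowledge, the other work on lossy parsing allows the encoder to pass
over a match. Lossy Lempel--Ziv schemes usually look for the longest one
\cite{steinberg,yangkieffer}. They lose rate when the database has the wrong
distribution, and Kontoyiannis \cite{kontoyiannis} made them universal for
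memoryless sources by using several databases. Santhanam and Modha
\cite{santhanam} study how to choose among competing matches. Truong and Tan
\cite{truong} design the stopping time separately from the codebook. Recent
results on logarithmic redundancy \cite{tan,fan} concern blocks of fixed
length, where the question does not arise. We show that first-match parsing
loses rate in the \emph{first-order} term, whatever the dictionary.

The reason is that optimal test channels are often biased. A small change in
the source then brings it closer to the same codewords while lowering its
rate. Our first result makes this a converse for finite alphabets:
universality near a source of positive rate requires an optimal test channel
that is unbiased in Lehmann's sense \cite{lehmann}. At every nontrivial
distortion level, this fails on an open set of sources.

Our second result concerns the lossy analogue of Tunstall's property: every
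stream matches at least one codeword, and none matches exponentially many.
For Hamming distortion we build such dictionaries with $\epsilon$-coding rate
at most
\begin{equation}\label{eq:intro}
I(X;X+N)+\cO\left(\sqrt{\frac{\log\log M}{\log M}}\right)
\end{equation}
for all memoryless sources. Here $N$ is independent symmetric noise that is
nonzero with probability $D$. No dictionary of this kind improves the first
term, even for a known source, if the source has full support and positive
rate.

Our third result solves the problem, with no restriction on the dictionary,
for squared error and a centered memoryless source with finite eighth moment
that is known up to a gain. For Gaussian sources of unknown variance $s^2$,
the rate $\frac12\log(1+s^2/D)$ is achievable, and the least worst-case
excess over the rate-distortion function is
\[
\frac12\log\frac{1+\sqrt5}{2}.
\]

Additive-noise rates are familiar from dithered quantization
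\cite{ziv,zamirfeder} and from coding with source-uncorrelated distortion
\cite{derpich}. There unbiasedness is built in or required. Here it is forced
by the parsing rule. Our finite-alphabet construction adapts the transitional
types of \cite{iri}. The converses use a coupling of two sources, as in
\cite{gns}, concentration of measure, and the averaging argument of list
decoding \cite{elias}. The squared-error dictionaries are shape-gain
codebooks \cite{sabin}.

Sec.~\ref{sec:problem} sets up the problem and Sec.~\ref{sec:code} describes
the finite-alphabet dictionary. Sec.~\ref{sec:main} states the results.
Sec.~\ref{sec:prelim} collects lemmas, Sec.~\ref{sec:proofs} contains the
proofs, and Sec.~\ref{sec:conclusion} says what remains open.

\section{Notations and Problem Statement}\label{sec:problem}
Logarithms are to base $2$, $h$ is the binary entropy, $\KL$ is relative
entropy, and $L=\log M$. The source is i.i.d.\ with law $P$ in a known class
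$\cP$. The distortion measure $d:\cX\times\hat\cX\to[0,\infty)$ has the usual
normalization $\min_yd(x,y)=0$ for all $x$, and
$d_n(x^n,y^n)=\frac1n\sum_id(x_i,y_i)$. We fix $D>0$ and
$\epsilon\in(0,1)$, and write $R(P,D)$ for the rate-distortion function. The
output law of a channel $K$ with input law $P$ is $PK$. For finite alphabets,
$Q_{x^n}$ and $Q_T$ are the empirical distributions of a sequence $x^n$ and a
type class $T$. We use the standard estimates for types, and the continuity
and convexity properties of rate-distortion functions, without comment
\cite{ck,berger}.

A dictionary is a finite set of nonempty words over $\hat\cX$. A codeword
$y^n$ \emph{matches} $x^\infty$ if $d_n(x^n,y^n)\le D$. Let $\ell$ be the
length of the shortest codeword that matches $X^\infty$. If there is none,
put $\ell=0$ and $L/\ell=\infty$, so that a failure to match counts as an
overflow. As in \cite{iri}, the $\epsilon$-coding rate of a dictionary
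$\cD_M$ with at most $M$ codewords is
\[
R_M(\epsilon,P)=\inf\{R:\PP(L/\ell>R)\le\epsilon\}.
\]
A sequence $(\cD_M)$, not depending on $P$, \emph{achieves} a function
$\rho:\cP\to[0,\infty)$ if
\[
\limsup_{M\to\infty}R_M(\epsilon,P)\le\rho(P)\qquad\text{for all }P\in\cP .
\]
It is \emph{universal} on $\cP$ if it achieves $R(\cdot,D)$.

A dictionary is \emph{complete} if every stream has a match. Its
\emph{multiplicity} is the largest number of codewords matching one stream.
We call $(\cD_M)$ \emph{almost proper} if its multiplicity is $2^{o(L)}$.
Neither property is assumed unless stated.

\medskip\noindent\textbf{Problem Statement:} Determine which functions $\rho$
are achievable, and in particular whether universal dictionaries exist.

\section{Code Construction}\label{sec:code}
Let $\cX=\hat\cX$ have $k$ letters. Call $(d,D)$ \emph{regular} if
\begin{itemize}
\item $d(x,x)=0$, and the rows of $d$ are permutations of one another;
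\item the matrix $[2^{-\lambda d(x,y)}]$ is invertible for every $\lambda>0$;
\item $0<D<\frac1k\sum_yd(x,y)$.
\end{itemize}
Hamming distortion with $0<D<1-1/k$ is regular. Let
$W_\lambda(y|x)=2^{-\lambda d(x,y)}/\zeta_\lambda$, where the normalizer
$\zeta_\lambda$ does not depend on $x$. The mean distortion of $W_\lambda$ is
the same for all inputs and decreases strictly in $\lambda$. Fix the
$\lambda>0$ at which it equals $D$, and put $W=W_\lambda$. Each row of $W$
has entropy $H_W=\lambda D+\log\zeta_\lambda$. The \emph{additive-noise rate}
is
\[
J(P)=H(PW)-H_W .
\]
For Hamming distortion this is the first term of \eqref{eq:intro}. Note that
\begin{equation}\label{eq:ball}
d_n(x^n,y^n)\le D\iff W^n(y^n|x^n)\ge2^{-nH_W}.
\end{equation}

All entries of $W$ are positive, so $J$ is Lipschitz. Hence appending a
letter changes $n(J(Q_{x^n})+1/L)$ by at most a constant $C_0$, where the
empty word has value $0$. Given a threshold $\gamma$, call a type class $T$
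of length $n$ \emph{transitional} if
\begin{equation}\label{eq:trans}
\gamma-C_0<n\bigl(J(Q_T)+1/L\bigr)\le\gamma .
\end{equation}
With the coverings $\cC(T)$ of Lemma~\ref{lem:cover} below, the dictionary is
\begin{equation}\label{eq:dict}
\cD_M=\bigcup_{T\text{ transitional}}\cC(T).
\end{equation}
We choose $\gamma$ in Sec.~\ref{sec:threshold}. The essential change from
\cite{iri} is that $J$ replaces the empirical rate-distortion function, and
that the codewords for $T$ have type close to $Q_TW$.

\section{Main Results}\label{sec:main}
For a pair $(X,Y)$ and a channel $K$ from $\cX$ to $\cX$, let $X_K$ be the
output of $K$ with input $X$, conditionally independent of $Y$ given $X$.

\begin{Theorem}\label{thm:converse}
Let the alphabets be finite and let $\rho$ be achievable on $\cP$. There is a
function $\rho^*\le\rho$ such that every $P\in\cP$ admits a pair $(X,Y)$ with
$X\sim P$,
\[
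I(X;Y)\le\rho^*(P),\qquad \EE\,d(X,Y)\le D,
\]
and
\begin{equation}\label{eq:avoid}
\EE\,d(X_K,Y)\ge D\quad\text{whenever }PK\in\cP\text{ and }
\rho^*(PK)<\rho^*(P).
\end{equation}
\end{Theorem}

Call $(X,Y)$ \emph{unbiased} if $\EE[d(x,Y)|X=x]\le\EE[d(x',Y)|X=x]$ for all
$x'$ and all $x$ of positive probability. Let
$D_{\max}=\max_P\min_y\sum_xP(x)d(x,y)$. For $D\ge D_{\max}$ every source has
rate zero, so the nontrivial levels are $0<D<D_{\max}$.

\begin{Corollary}\label{cor:finite}
Let the alphabets be finite.
\begin{enumerate}
\item[(a)] If universal dictionaries exist on an open set $\cP$ of sources,
then every $P\in\cP$ with $R(P,D)>0$ has an unbiased pair attaining $R(P,D)$.
\item[(b)] If $0<D<D_{\max}$, the open set
\[
\left\{P:\ 0<R(P,D)<2\left(\frac{(D_{\max}-D)\min_xP(x)}{\|d\|_\infty}
\right)^{2}\right\}
\]
is nonempty, and no dictionaries are universal on any nonempty open subset of
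it. In particular, none are universal for all memoryless sources.
\item[(c)] Take binary Hamming distortion, and Bernoulli parameters $a<b$
with $D<b<2D(1-D)$. If $\rho$ is achievable on these two sources and
$\rho(a)<h(b)-h(D)$, then
\begin{equation}\label{eq:bern}
\rho(b)\ \ge\ h(D)-b-(1-b)\,h\!\left(\frac{D-b/2}{1-b}\right)\ >\ h(b)-h(D).
\end{equation}
\end{enumerate}
\end{Corollary}

For $D=0.25$ and $b=0.28$, the bound \eqref{eq:bern} is about $0.087$ bits,
while the rate-distortion function is about $0.044$ bits.

\begin{Remark}
Bernoulli sources with parameter in $(D,2D(1-D))$ satisfy the smoothness
assumption of \cite{iri}. By (c), the rate bound stated there cannot hold,
even to first order, if the encoder must accept the first match. The analysis
in \cite{iri} ends a phrase when the empirical rate crosses a threshold. That
describes a different encoder, which ignores earlier matches and to which our
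converse does not apply.
\end{Remark}

\begin{Theorem}\label{thm:proper}
Let $(d,D)$ be regular.
\begin{enumerate}
\item[(a)] For large $M$, the dictionary \eqref{eq:dict} has at most $M$
codewords, is complete, and has multiplicity $(\log M)^{\cO(1)}$. Uniformly
over all distributions $P$ on $\cX$,
\[
R_M(\epsilon,P)\le J(P)+\cO\left(\sqrt{\frac{\log\log M}{\log M}}\right).
\]
\item[(b)] Let $P$ have full support and $R(P,D)>0$. If almost proper
dictionaries achieve $\rho$ on any class containing $P$, even on $\{P\}$,
then $\rho(P)\ge J(P)$.
\end{enumerate}
\end{Theorem}

Now let $\cX=\hat\cX=\mathbb{R}$ and $d(x,y)=(x-y)^2$. Let $Z$ have a known
law with $\EE Z=0$, $\EE Z^2=1$ and $\EE Z^8<\infty$, and let $r(\cdot)$ be
its rate-distortion function. The source is $X_i=sZ_i$, with $Z_i$ i.i.d.\
copies of $Z$ and an unknown gain $s$ in a set $\cS\subseteq(0,\infty)$. Its
rate-distortion function is $R_s=r(D/s^2)$. For $0<a\le b$ define
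\[
G(a,b)=r(\delta(a,b)),\qquad
\delta(a,b)=\begin{cases}\dfrac{D-(b-a)^2/4}{D+ab},&b(b-a)\le2D,\\[2mm]
D/b^2,&b(b-a)>2D.\end{cases}
\]

\begin{Theorem}\label{thm:gain}
In this setting, $\rho:\cS\to[0,\infty)$ is achievable if and only if there
is a nondecreasing function $\rho_0\le\rho$ on $\cS$ such that, for all
$a,b\in\cS$,
\begin{equation}\label{eq:adm}
\rho_0(b)\ge R_b,\qquad\text{and}\qquad
\rho_0(b)\ge G(a,b)\ \text{ whenever }\rho_0(a)<\rho_0(b).
\end{equation}
\end{Theorem}

No finite dictionary over $\mathbb{R}$ is complete. Those that we construct
find a match with probability tending to one.

\begin{Corollary}\label{cor:gain}
In the setting of Theorem~\ref{thm:gain}:
\begin{enumerate}
\item[(a)] If $a<b$ and $b^2>D$, universal dictionaries for $\cS=\{a,b\}$
exist if and only if $b(b-a)\ge2D$.
\item[(b)] The function $r\bigl(D/(s^2+D)\bigr)$ is achievable on
$(0,\infty)$.
\item[(c)] If $Z$ is Gaussian, then $R_s+\Delta$ is achievable on
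$(0,\infty)$ if and only if $\Delta\ge\frac12\log\varphi$, where
$\varphi=(1+\sqrt5)/2$.
\end{enumerate}
\end{Corollary}

\section{Preliminary Results}\label{sec:prelim}
The first lemma holds for any alphabets. It extracts from a dictionary a
block code that sometimes matches one source and often misses others.

\begin{Lemma}\label{lem:extract}
Let $(\cD_M)$ achieve $\rho$ on $\cP$. There is a function
$0\le\rho^*\le\rho$ with the following property. Let
$P,P_1,\dots,P_m\in\cP$, $m\ge0$, with $\rho^*(P_i)<\rho^*(P)$ for all $i$.
Along a subsequence of $M$, there are lengths $n\to\infty$ with
$L/n\to\rho^*(P)$ such that the set $\cC_n$ of length-$n$ codewords of
$\cD_M$ satisfies:
\begin{enumerate}
\item[(i)] under $P$, it contains a match with probability at least
$n^{-3/2}$;
\item[(ii)] under each $P_i$, the probability that it contains no match is
bounded away from zero.
\end{enumerate}
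\end{Lemma}

\begin{proof}
Let $\mu_{M,P}$ be the law of $L/\ell$ under $P$. The probability measures on
$[0,\infty]$ form a compact metrizable space under weak convergence. By
Tychonoff's theorem, the families $(\mu_{M,P})_{P\in\cP}$ have a cluster
point $(\mu_P)_{P\in\cP}$ as $M\to\infty$. For any finitely many sources we
may thus pass to a subsequence along which their laws converge to these
limits.

Put $\rho^*(P)=\min\operatorname{supp}\mu_P$. For $R>\rho(P)$ we have
$\mu_{M,P}([0,R])\ge1-\epsilon$ for large $M$, so $\mu_P([0,R])>0$. Hence
$\rho^*\le\rho$.

For $\eta>0$, the probability under $P$ that $|L/\ell-\rho^*(P)|<\eta$ has a
positive lower limit. The sum of $n^{-3/2}$ over the lengths allowed by this
event is $\cO(L^{-1/2})$. So for large $M$ one of these lengths has
$\PP(\ell=n)\ge n^{-3/2}$. Letting $\eta\to0$ slowly gives (i).

Choose $u$ with $\rho^*(P_i)<u<\rho^*(P)$. Under $P_i$, the probability of
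$L/\ell<u$ has a positive lower limit. Once $L/n>u$, this event implies
$\ell>n$, so no word of $\cC_n$ matches. This gives (ii).
\end{proof}

The next lemma is a type covering lemma that also controls the type of the
codewords and the number of matches. It is proved in
Appendix~\ref{app:cover}.

\begin{Lemma}\label{lem:cover}
Let $(d,D)$ be regular. There is a constant $A$ such that every type class
$T$ of length $n\ge2$ has a set $\cC(T)\subseteq\cX^n$ with these properties:
\begin{enumerate}
\item[(i)] $|\cC(T)|\le n^A2^{nJ(Q_T)}$, and its words have a common type
$V_T$ with $\|V_T-Q_TW\|_1\le2k^2/n$;
\item[(ii)] every $x^n\in T$ is within distortion $D$ of a word of $\cC(T)$;
\item[(iii)] no $x^n\in\cX^n$ is within distortion $D$ of more than $n^A$
words of $\cC(T)$.
\end{enumerate}
\end{Lemma}

The last two lemmas concern squared error. For a nonempty finite set $U$ of
unit vectors in $\mathbb{R}^n$, put
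\[
\Gamma_U=\max_{u\in U}\frac{\langle Z^n,u\rangle}{\sqrt n},\qquad
\kappa(U)=\EE\Gamma_U\in[0,1].
\]
Let $F(\kappa)=r(1-\kappa^2)$ for $0\le\kappa<1$. The function $r$ is finite
and convex on $(0,\infty)$, positive on $(0,1)$, and zero at $1$. So $F$ is
continuous and strictly increasing, with $F(0)=0$. The following lemma is
proved in Appendix~\ref{app:shape}.

\begin{Lemma}\label{lem:shape}
\begin{enumerate}
\item[(i)] For each $\eta>0$, uniformly in $U$,
\[
\PP\bigl(|\Gamma_U-\kappa(U)|>\eta\bigr)
+\PP\bigl(\bigl|\|Z^n\|^2/n-1\bigr|>\eta\bigr)=\cO(n^{-2}).
\]
\item[(ii)] If $0\le\kappa<1$ and $\kappa\le\kappa(U)$, then
$\log|U|\ge nF(\kappa)$.
\item[(iii)] For $0\le\kappa<1$ there are sets $U_{n,\kappa}$ with
$\log|U_{n,\kappa}|\le n(F(\kappa)+o(1))$ and
$\kappa(U_{n,\kappa})\to\kappa$.
\end{enumerate}
\end{Lemma}

By (i), if $\kappa(U)$ is near $\kappa$ and $t\ge0$, the distortion between
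$sZ^n$ and the nearest word of $t\sqrt n\,U$ is typically near
\[
g_{\kappa,t}(s)=s^2-2\kappa ts+t^2 .
\]
Put $\kappa_{a,b}=\sqrt{1-\delta(a,b)}\in(0,1)$, so that
$G(a,b)=F(\kappa_{a,b})$.

\begin{Lemma}\label{lem:parabola}
The function $G$ is continuous and nondecreasing in each argument. For
$0<a<b$:
\begin{enumerate}
\item[(i)] If $\kappa,t\ge0$ and $g_{\kappa,t}(b)\le D\le g_{\kappa,t}(a)$,
then $\kappa\ge\kappa_{a,b}$.
\item[(ii)] For $\kappa=\kappa_{a,b}$ and $t=\sqrt{\max\{D+ab,\,b^2-D\}}$,
the roots of $g_{\kappa,t}-D$ are $\max\{a,\,b-2D/b\}$ and $b$.
\item[(iii)] For $b^2>D$, $\kappa=\sqrt{1-D/b^2}$ and $t=\sqrt{b^2-D}$, the
roots are $b-2D/b$ and $b$.
\end{enumerate}
\end{Lemma}

\begin{proof}
In (i), write $g=g_{\kappa,t}$. Then
\[
(b-a)(ab-t^2)=a\,g(b)-b\,g(a)\le(a-b)D,
\]
so $t^2\ge D+ab$. Also $g(b)\le D$ means $\kappa\ge(b^2-D+t^2)/(2bt)$. This
lower bound decreases in $t$ while $t^2<b^2-D$ and increases afterwards. Its
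minimum over $t^2\ge D+ab$ is therefore at the value of $t$ in (ii). The
minimum is $(a+b)/(2\sqrt{D+ab})$ if $b(b-a)\le2D$, and $\sqrt{1-D/b^2}$
otherwise. In both cases it equals $\kappa_{a,b}$. Parts (ii) and (iii)
follow by substitution.

The two formulas agree when $b(b-a)=2D$. The partial derivatives of the first
in $a$ and $b$ have the signs of $2D-b(b-a)\ge0$ and $2D+a(b-a)>0$. The
second is constant in $a$ and increasing in $b$.
\end{proof}

\section{Proofs of the Theorems}\label{sec:proofs}
\subsection{The Finite-Alphabet Converse}\label{sec:finite}
\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Take $\rho^*$ from Lemma~\ref{lem:extract} and fix $P$. The joint laws form a
compact set, and each required condition is closed. It therefore suffices to
satisfy \eqref{eq:avoid} for finitely many channels $K_1,\dots,K_m$. Apply
the lemma with $P_i=PK_i$.

There are polynomially many joint types. So for some joint type $\tau_n$ of
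distortion at most $D$, the set $A_n$ of sequences having joint type $\tau_n$
with a word of $\cC_n$ has $P^n(A_n)\ge n^{-\cO(1)}$. Let $Q_n$ and $V_n$ be
the source and reproduction marginals of $\tau_n$, and let $N_n\le M$ count
the words of type $V_n$ in $\cC_n$. Counting conditional types gives
\begin{equation}\label{eq:count}
n^{-\cO(1)}\le P^n(A_n)\le N_n\,2^{-nI(\tau_n)}\,2^{-n\KL(Q_n\|P)}.
\end{equation}
Also $P^n(A_n)\le2^{-n\KL(Q_n\|P)}$, so $Q_n\to P$. Pass to a subsequence
with $\tau_n\to\tau$, and let $(X,Y)\sim\tau$. Then $X\sim P$,
$\EE d(X,Y)\le D$, and $I(X;Y)\le\lim L/n=\rho^*(P)$.

Suppose that $\EE d(X_K,Y)=D-4\eta$ with $\eta>0$, for some $K=K_i$. Pass
$X^n\sim P^n$ through $K$ letter by letter, obtaining
$\tilde X^n\sim(PK)^n$. Put
\[
f=\min_{y^n\in\cC_n}d_n(\tilde X^n,y^n).
\]
Condition on $X^n=x^n\in A_n$, and choose a codeword $y^n$ of joint type
$\tau_n$ with $x^n$. Then $d_n(\tilde X^n,y^n)$ has mean $D-4\eta+o(1)$ and
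variance $\cO(1/n)$, uniformly in $x^n$. For large $n$ it follows that
\begin{equation}\label{eq:small}
\PP(f\le D-3\eta)\ge\tfrac12P^n(A_n)\ge n^{-\cO(1)}.
\end{equation}
Changing one letter of $\tilde X^n$ changes $f$ by at most $\|d\|_\infty/n$.
The bounded differences inequality \cite{mcdiarmid} gives
$\PP(|f-\EE f|\ge\eta)\le2\exp(-2n\eta^2/\|d\|_\infty^2)$. With
\eqref{eq:small}, this forces $\EE f\le D-2\eta$ for large $n$, and then
$\PP(f>D)\to0$. This contradicts Lemma~\ref{lem:extract}(ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Theorem~\ref{thm:converse} implies $\rho^*\ge R(\cdot,D)$.

(a) Universality gives $\rho^*=R(\cdot,D)$, so the pair in the theorem
attains $R(P,D)$. Suppose that unbiasedness fails at $x,x'$. Let $K$ replace
$x$ by $x'$ with a small probability and fix the other letters. Then
$PK\in\cP$, $D':=\EE d(X_K,Y)<D$, and
\[
R(PK,D')\le I(X_K;Y)\le R(P,D).
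\]
A rate-distortion function is strictly decreasing where it is positive, and
$R(P,D)>0$. Hence $R(PK,D)<R(P,D)$, contradicting \eqref{eq:avoid}.

(b) Full-support sources near a point mass have rate zero, and those near a
maximizer for $D_{\max}$ have positive rate. On a segment joining two such
sources, $\min_xP(x)$ is bounded away from zero and $R(P,D)$ takes all small
positive values. So the set is nonempty.

Let $(X,Y)$ be unbiased, with $X\sim P$ and $e=\EE d(X,Y)\le D$. Averaging
the definition over $x$ gives $\EE d(x',Y)\ge e$ for all $x'$. By the
definition of $D_{\max}$, some $x'$ has $\EE d(x',Y)\ge D_{\max}$. If
$\bar X\sim P$ is independent of $Y$, then
\[
\EE d(\bar X,Y)-\EE d(X,Y)\ge(D_{\max}-D)\min_xP(x).
\]
The total variation distance between the laws of these two pairs is at least
the right side divided by $\|d\|_\infty$. By Pinsker's inequality, $I(X;Y)$
is at least twice the square of that distance. Thus no source in the stated
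set has an unbiased optimal pair, and (a) applies.

(c) Here $\rho^*(a)<h(b)-h(D)\le\rho^*(b)$. Take the pair of
Theorem~\ref{thm:converse} for the source $b$, and put $w_x=\PP(Y=1|X=x)$.
Let $K$ turn $1$ into $0$ with probability $1-a/b$. Then
\[
0\le\EE d(X_K,Y)-\EE d(X,Y)=(b-a)(2w_1-1),
\]
so $w_1\ge\frac12$. The unique rate-distortion optimal pair has
$\PP(Y=1)=q=(b-D)/(1-2D)$ and a binary symmetric backward channel. Since
$q<D$, it has $q(1-D)<(1-q)D$, which means $w_1<\frac12$.

By convexity, mixing our test channel with the optimal one brings $w_1$ to
$\frac12$ without raising the mutual information or exceeding distortion $D$.
The distortion constraint then reads $w_0\le(D-b/2)/(1-b)<\frac12$. The
mutual information decreases in $w_0$ on this range, and at the right
endpoint it is the middle term of \eqref{eq:bern}. The strict inequality
follows from uniqueness of the optimal pair.
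\end{proof}

\subsection{Threshold Design}\label{sec:threshold}
This subsection and the next prove Theorem~\ref{thm:proper}(a). Put
\[
C_\gamma=2A+2k+3,\qquad\gamma=L-C_\gamma\log L,
\]
and let $M$ be large. By \eqref{eq:trans}, transitional lengths satisfy
\begin{equation}\label{eq:lengths}
\frac{\gamma-C_0}{1+\log k}\le n\le L^2 .
\end{equation}
There are thus at most $L^2(L^2+1)^k\le L^{2k+3}$ transitional classes. By
Lemma~\ref{lem:cover}, each contributes at most $L^{2A}2^\gamma$ codewords,
of which at most $L^{2A}$ match any given stream. So $|\cD_M|\le M$, and the
multiplicity is at most $L^{C_\gamma}$.

Along any stream, $n(J(Q_{x^n})+1/L)$ starts at $0$, moves in steps of size
at most $C_0$, and tends to infinity. When it first exceeds $\gamma-C_0$, the
prefix lies in a transitional class and has a match. Hence $\cD_M$ is
complete.

\subsection{Coding Rate Analysis}
We must account for matches with the coverings of \emph{all} transitional
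classes, whatever the type of the source prefix. For $y^n\in\cC(T)$,
\eqref{eq:ball} gives
\begin{align*}
\PP\bigl(d_n(X^n,y^n)\le D\bigr)
&\le2^{nH_W}\,\EE\,W^n(y^n|X^n)=2^{nH_W}(PW)^n(y^n)\\
&=2^{-nJ(Q_T)-n\KL(Q_TW\|PW)+\cO(1)} .
\end{align*}
The last step uses Lemma~\ref{lem:cover}(i). It is uniform in $P$ because all
entries of $PW$ are at least $\min_{x,y}W(y|x)>0$. So $\cC(T)$ contains a
match with probability $\cO(L^{2A}2^{-n\KL(Q_TW\|PW)})$.

Summing over $T$, we find that with probability $1-\cO(1/L)$ every matching
codeword comes from a class with
\[
n\KL(Q_TW\|PW)\le(C_\gamma+1)\log L .
\]
For such a class, \eqref{eq:lengths} and Pinsker's inequality give
$\|Q_TW-PW\|_1=\cO(\sqrt{\log L/L})$. Hence
$J(Q_T)\le J(P)+\cO(\sqrt{\log L/L})$, and \eqref{eq:trans} gives
\[
\frac Ln\le\frac{L}{\gamma-C_0}\Bigl(J(Q_T)+\frac1L\Bigr)
\le J(P)+\cO\left(\sqrt{\frac{\log L}{L}}\right).
\]
A match exists by completeness, so this bounds $L/\ell$ with probability at
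least $1-\epsilon$. \qed

\subsection{The Converse for Almost Proper Dictionaries}
We prove Theorem~\ref{thm:proper}(b). Construct $\tau_n\to\tau$, $V_n$ and
$N_n$ as in Sec.~\ref{sec:finite}, with $m=0$, and let $V=\lim V_n$. Then
$I(\tau)\le\rho(P)$, and \eqref{eq:count} gives
$\log N_n\ge n(I(\tau)-o(1))$. We show that $\tau=P\times W$.

Let $\sigma$ be any joint law with reproduction marginal $V$ and distortion
below $D$. Rounding gives joint types $\sigma_n\to\sigma$ with reproduction
marginal $V_n$. Count the pairs of joint type $\sigma_n$ whose second member
is a codeword. The multiplicity is $2^{o(n)}$, since $L/n$ is bounded.
Therefore
\[
N_n\,2^{n(H_\sigma(X|Y)-o(1))}\le2^{n(H_\sigma(X)+o(1))},
\]
and $I(\tau)\le I(\sigma)$. The same holds if $\sigma$ has distortion exactly
$D$, by mixing in a little of the law with $X=Y\sim V$ and taking a limit.

Thus $\tau$ solves the \emph{reversed} rate-distortion problem at level $D$,
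with source $Y\sim V$ and reproduction $X$. The value of this problem is
$I(\tau)\ge R(P,D)>0$. As a function of the distortion level, the value is
convex, finite on $[0,\infty)$, and eventually zero. So $\EE_\tau d=D$, and
for some $0<\lambda'<\infty$ the law $\tau$ minimizes
$I(\sigma)+\lambda'\EE_\sigma d$ over all $\sigma$ with reproduction marginal
$V$.

Put $\xi(y)=\sum_xP(x)2^{-\lambda'd(x,y)}$ and
$\pi(x|y)=P(x)2^{-\lambda'd(x,y)}/\xi(y)$. For every such $\sigma$,
\[
I(\sigma)+\lambda'\EE_\sigma d
=\sum_yV(y)\Bigl[\KL\bigl(\sigma(\cdot|y)\,\|\,\pi(\cdot|y)\bigr)
-\log\xi(y)\Bigr]-\KL(\sigma_X\|P).
\]
The choice $\sigma(\cdot|y)=\pi(\cdot|y)$ gives a value at most
$-\sum_yV(y)\log\xi(y)$. Since $\tau_X=P$, minimality forces
$\tau(\cdot|y)=\pi(\cdot|y)$ whenever $V(y)>0$. That is,
\[
\tau(x,y)=P(x)\,2^{-\lambda'd(x,y)}\,u(y),\qquad u=V/\xi .
\]
As $P$ has full support, $\sum_y2^{-\lambda'd(x,y)}u(y)=1$ for all $x$. By
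invertibility the only solution is $u\equiv1/\zeta_{\lambda'}$. So
$\tau=P\times W_{\lambda'}$, and $\EE_\tau d=D$ gives $\lambda'=\lambda$.
Therefore $\rho(P)\ge I(\tau)=J(P)$. \qed

\subsection{Sources with Unknown Gain}
\begin{proof}[Proof of Theorem~\ref{thm:gain}, necessity]
Take $\rho^*$ from Lemma~\ref{lem:extract}. We first show that
\begin{equation}\label{eq:star}
\rho^*(b)\ge R_b,\qquad\text{and}\qquad
\rho^*(b)\ge G(a,b)\ \text{ if }a<b\text{ and }\rho^*(a)<\rho^*(b).
\end{equation}
Apply the lemma to the gain $b$, with no other source for the first claim and
with the gain $a$ for the second.

Outside an event of probability $\cO(n^{-2})$ we have $\|Z^n\|^2\le4n$. A
word $y^n$ matching $bZ^n$ then has $\|y^n\|/\sqrt n\in[0,2b+\sqrt D]$. Split
this interval into $\lceil\log n\rceil$ equal parts. For large $n$, the set
$\cC_n'$ of words of $\cC_n$ belonging to one of the parts contains a match
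with probability at least $n^{-3/2}/(2\lceil\log n\rceil)$. Let $U_n$ be its
set of directions, giving the zero word an arbitrary direction. Along a
subsequence, the normalized norms in $\cC_n'$ converge to some $t$, and
$\kappa(U_n)$ converges to some $\kappa$. By Lemma~\ref{lem:shape}(i), for
fixed $s,\eta>0$,
\[
\PP\Bigl(\Bigl|\min_{y^n\in\cC_n'}d_n(sZ^n,y^n)-g_{\kappa,t}(s)\Bigr|>\eta
\Bigr)=\cO(n^{-2}).
\]

The match probability at $b$ is of larger order than $n^{-2}$, so
$g_{\kappa,t}(b)\le D$. Since $g_{\kappa,t}(b)\ge b^2(1-\kappa^2)$, we get
$1-\kappa^2\le D/b^2$. For the second claim, Lemma~\ref{lem:extract}(ii) also
gives $g_{\kappa,t}(a)\ge D$, so $\kappa\ge\kappa_{a,b}$ by
Lemma~\ref{lem:parabola}(i). By Lemma~\ref{lem:shape}(ii),
$\rho^*(b)=\lim L/n\ge F(\kappa')$ for every $0\le\kappa'<\kappa$. Continuity
of $F$ gives \eqref{eq:star}.

Now put $\rho_0(b)=\inf\{\rho^*(s):s\in\cS,\ s\ge b\}$. This function is
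nondecreasing, and $R_b\le\rho_0(b)\le\rho(b)$. If $\rho_0(a)<\rho_0(b)$,
some $a'\in\cS\cap[a,b)$ has $\rho^*(a')<\rho_0(b)$. For every $s\in\cS$ with
$s\ge b$, \eqref{eq:star} then gives $\rho^*(s)\ge G(a',s)\ge G(a,b)$. This
proves \eqref{eq:adm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}, sufficiency]
Fix $\eta>0$ and $B\in\cS$. On $\cS\cap(0,B]$, the function
$\rho_1=\eta\lceil\rho_0/\eta\rceil$ takes finitely many values
$v_1<\dots<v_m$. Let $b_j$ be the supremum of the gains in this set with
$\rho_1=v_j$. By \eqref{eq:adm} and continuity, $v_1\ge R_{b_1}$, and
$v_j\ge G(b_{j-1},b_j)$ for $j\ge2$. Choose $\theta>0$ with
\[
R_{b_1+3\theta}<v_1+\eta,\qquad
G(b_{j-1}+\theta,\,b_j+3\theta)<v_j+\eta\quad(j\ge2).
\]
Put $I_1=[0,b_1+2\theta]$ and $I_j=[b_{j-1}+2\theta,b_j+2\theta]$ for
$j\ge2$. Say that a pair $(\kappa,t)$ \emph{covers} the open interval on
which $g_{\kappa,t}<D$.

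For $j\ge2$, consider the pairs of Lemma~\ref{lem:parabola}(ii) with
$a=b_{j-1}+\theta$ and $a<b\le b_j+3\theta$. Each point of $I_j$ is covered
by taking $b$ slightly above it. For $j=1$, the pair $(0,0)$ and the pairs of
Lemma~\ref{lem:parabola}(iii) with $\sqrt D<b\le b_1+3\theta$ cover $I_1$ in
the same way. By compactness we obtain finite sets $\Pi_j$ of pairs such that
\begin{itemize}
\item $F(\kappa)<v_j+\eta$ for all $(\kappa,t)\in\Pi_j$;
\item $\max_{s\in I_j}\min_{(\kappa,t)\in\Pi_j}g_{\kappa,t}(s)<D$;
\item if $j\ge2$, $(\kappa,t)\in\Pi_j$ and $s\le b_{j-1}$, then
$g_{\kappa,t}(s)\ge D+\theta^2$.
\end{itemize}
The last property holds because both roots of $g_{\kappa,t}-D$ are at least
$b_{j-1}+\theta$.

Let $n_j=\lfloor L/(v_j+\eta)\rfloor$. Level $j$ of the dictionary consists
of the codebooks $t\sqrt{n_j}\,U_{n_j,\kappa}$ for $(\kappa,t)\in\Pi_j$. By
the first property, the total size is $o(M)$. By Lemma~\ref{lem:shape}, the
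distortion of each of these finitely many codebooks converges in probability
to $g_{\kappa,t}(s)$, uniformly over $s\in[0,B]$.

Suppose that $\rho_1(s)=v_j$, so $s\le b_j$. With probability tending to one,
uniformly in $s$, some level $i\le j$ contains a match and no level $i>j$
does. On this event $\ell\ge n_j$. Thus, for all large $M$,
\[
R_M(\epsilon,s)\le\rho_0(s)+3\eta\qquad\text{for all }s\in\cS\cap(0,B].
\]
Finally, let $\eta\to0$, and let $B$ run through a sequence in $\cS$ that is
eventually at least any given gain. Doing so slowly enough in $M$ achieves
$\rho_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gain}]
If $b(b-a)\le2D$, then
\begin{equation}\label{eq:gap}
\frac{D}{b^2}-\delta(a,b)=\frac{\bigl(D-b(b-a)/2\bigr)^2}{b^2(D+ab)}.
\end{equation}

(a) Here $R_a<R_b$, so universality is equivalent to $G(a,b)\le R_b$. By
\eqref{eq:gap} and the definition of $\delta$, this holds exactly when
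$b(b-a)\ge2D$.

(b) The function is $G(s,s)$. It is nondecreasing and satisfies
\eqref{eq:adm}, by Lemma~\ref{lem:parabola} and \eqref{eq:gap}.

(c) Now $R_s=\max\{0,\frac12\log(s^2/D)\}$ and
$G(s,s)=\frac12\log(1+s^2/D)$. The function
\[
\rho_0(s)=\begin{cases}\frac12\log\varphi,&s^2\le\varphi D,\\
\frac12\log(1+s^2/D),&s^2>\varphi D,\end{cases}
\]
is nondecreasing and satisfies \eqref{eq:adm}. It exceeds $R_s$ by at most
$\frac12\log\varphi$, because $1+1/\varphi=\varphi$.

Conversely, let a nondecreasing $\rho_0(s)\le R_s+\Delta$ satisfy
\eqref{eq:adm}, and put $b=\sup\{s:\rho_0(s)\le\Delta\}$. Since
$\rho_0(\sqrt D)\le\Delta$ and $\rho_0(s)\ge R_s$, we have
$D\le b^2\le2^{2\Delta}D$. For $a<b<s$ we have
$\rho_0(a)\le\Delta<\rho_0(s)$, and so $R_s+\Delta\ge G(a,s)$. Letting $a$
and $s$ tend to $b$ gives
\[
\Delta\ge\tfrac12\log(1+D/b^2)\ge\tfrac12\log(1+2^{-2\Delta}).
\]
Thus $x=2^{2\Delta}$ satisfies $x\ge1+1/x$, which means $x\ge\varphi$.
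\end{proof}

\section{Conclusion}\label{sec:conclusion}
Stopping at the first match causes no first-order loss in universal lossless
VF coding, but it does in lossy coding. We found the loss exactly for sources
of unknown gain under squared error. We also found it for almost proper
dictionaries with regular distortion measures, at full-support sources of
positive rate. For unrestricted dictionaries on finite alphabets we proved
that universality fails, but we have not determined the achievable rate
functions. In particular, the optimal test channel of a Bernoulli source with
$2D(1-D)<p<\frac12$ is unbiased, and we do not know whether first-match
dictionaries can be universal near such a source.

\appendix
\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}
Define a joint type $\tau$ with source marginal $Q_T$ by
$n\tau(x,y)=\lfloor nQ_T(x)W(y|x)\rfloor$ for $y\ne x$, placing the remaining
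mass on the diagonal. Its distortion is at most $D$, and
$\|\tau-Q_T\times W\|_1\le2k^2/n$. Let $V_T$ be its reproduction marginal. By
the usual continuity bound for entropy, uniformly in $T$,
\[
I(\tau)=H(V_T)-H_W+\cO(\log n/n)=J(Q_T)+\cO(\log n/n).
\]
Draw $N=\lceil k(n+1)^{k^2+1}2^{nI(\tau)}\rceil$ independent uniform words of
type $V_T$. Then (i) holds for a suitable $A$.

A given $x^n\in T$ has joint type $\tau$ with one such word with probability
at least $(n+1)^{-k^2}2^{-nI(\tau)}$. So (ii) fails with probability at most
$k^ne^{-k(n+1)}<\frac12$.

By \eqref{eq:ball}, at most $2^{nH_W}$ words are within distortion $D$ of a
given $x^n\in\cX^n$. The number of drawn words that match it is therefore
binomial, with mean at most
\[
\nu=N(n+1)^k\,2^{nH_W-nH(V_T)}=n^{\cO(1)} .
\]
By Chernoff's bound, this number reaches $u\ge6\nu$ with probability at most
$2^{-u}$. Take $u=6\nu+n\log k+2$ and sum over $x^n$. After increasing $A$,
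(iii) fails with probability at most $\frac14$. Some draw therefore has all
three properties. \qed

\section{Proof of Lemma~\ref{lem:shape}}\label{app:shape}
(i) An average of $n$ i.i.d.\ variables with finite fourth moment deviates
from its mean by a fixed amount with probability $\cO(n^{-2})$. This handles
$\|Z^n\|^2/n$.

Let $\tilde Z_i$ be $Z_i$ clipped to $[-B,B]$, with $B$ so large that
$\EE(Z_i-\tilde Z_i)^2\le\eta^2$. Define $\tilde\Gamma_U$ from $\tilde Z^n$.
Then $|\Gamma_U-\tilde\Gamma_U|\le\|Z^n-\tilde Z^n\|/\sqrt n$. The right side
has mean at most $\eta$, and exceeds $2\eta$ with probability $\cO(n^{-2})$.

Talagrand's inequality \cite{talagrand} states that a convex $1$-Lipschitz
function of independent variables in $[-B,B]$ deviates from its median by at
least $u$ with probability at most $4e^{-u^2/(16B^2)}$. In particular its
mean and median differ by $\cO(B)$. Applied to $\sqrt n\,\tilde\Gamma_U$,
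this shows that $\PP(|\tilde\Gamma_U-\EE\tilde\Gamma_U|>\eta)$ is
exponentially small, uniformly in $U$. Hence
$\PP(|\Gamma_U-\kappa(U)|>4\eta)=\cO(n^{-2})$, and $\eta$ is arbitrary.

(ii) The codebook $\kappa\sqrt n\,U$ reproduces $Z^n$ with mean distortion
$1-2\kappa\,\kappa(U)+\kappa^2\le1-\kappa^2$. Apply the converse to the
source coding theorem \cite{berger}.

(iii) The source coding theorem gives codebooks for $Z^n$ of rate at most
$F(\kappa)+o(1)$ and mean distortion at most $1-\kappa^2+o(1)$. Let
$U=U_{n,\kappa}$ consist of the directions of the nonzero codewords, one
arbitrary unit vector, and the negatives of all these. Every codeword $y^n$
satisfies $\|Z^n-y^n\|^2\ge\|Z^n\|^2-n\Gamma_U^2$. So
$\EE\Gamma_U^2\ge\kappa^2-o(1)$.

Also $\EE\Gamma_U^4\le\EE Z^4$, so (i) implies
$\operatorname{Var}\Gamma_U\to0$. Hence $\liminf\kappa(U)\ge\kappa$. Finally,
$\limsup\kappa(U)\le\kappa$ by (ii) and the strict monotonicity of $F$. \qed

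\end{document}
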